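# AN EXACT PARTITIONING ALGORITHM FOR GEOMETRIC MAXIMUM MATCHING IN THE PLANE

Claude

*Autonomous unpublished manuscript*

Given an even number $n$ of distinct points in the plane, whose largest and smallest distances have ratio at most $\Phi\ge 2$, we describe a randomized partitioning algorithm which always finds a perfect matching of exactly maximum Euclidean length. It uses an expected $n^{3/2+o(1)}\sqrt{\log\Phi}$ operations on real numbers. The points need not be random, have integer co-ordinates, or be in general position. The same bound holds for the two-colour problem. Hence both problems can be solved in strongly subquadratic expected time, in the real-number model, whenever $\log\Phi\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

matching * partitioning * exact algorithms

## 1. Introduction

Let $X$ be a set of $n$ distinct points in the Euclidean plane, with $n$ even. The *maximum matching* problem asks for a partition $M$ of $X$ into pairs which maximizes

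$$L(M)=\sum_{(x,y)\in M}|x-y|. \tag{1.1}$$

In the *maximum assignment* problem we have two $n$-point sets $A$ and $B$, possibly overlapping, and maximize (1.1) over the bijections between them. The *spread* of a set is the ratio of the largest to the smallest distance between distinct points. Throughout, $\Phi\ge2$ bounds the spread of $X$ or of $A\cup B$, and logarithms are to base 2.

Dyer, Frieze and McDiarmid [6] gave a linear-time partitioning heuristic which is asymptotically optimal for uniform random points in a square. Their motivation was the $O(n^3)$ cost of exact solution. Further heuristics appear in [3,8,19], and the two recent papers [3,19] still compare themselves with exact algorithms for general graphs. Points in convex position are known to be easy [13].

A better exact bound follows by combining known results. Tamir and Mitchell [20] showed that the fractional relaxation of the planar problem has an integer optimum, so that matching reduces to assignment. The geometric Hungarian method [1,21], with the data structure of [10], then takes expected time $n^2\log^{O(1)}n$. We know of no published subquadratic exact algorithm, even for polynomially bounded integer co-ordinates.

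Here we solve both problems exactly, for every input of spread at most $\Phi$, in expected time

$$n^{3/2+o(1)}\sqrt{\log\Phi}. \tag{1.2}$$

In particular, the time is $n^{3/2+o(1)}$ for polynomial spread. The expectation is over the algorithm's own choices, and the output always includes a certificate of optimality. Since sums of square roots must be compared, we work on the real RAM. Arithmetic, square roots and comparisons have unit cost, and we do not use the floor function on real numbers.

The nearest earlier work concerns *minimum* assignment. For integer co-ordinates bounded by $U$, Sharathkumar [16] obtained time $O(n^{3/2+\varepsilon}\log(nU))$; see also [14]. For real co-ordinates, the exponent $7/4$, with logarithmic dependence on the spread, is obtained in [9] when both sets are random samples from one distribution.

We borrow Sharathkumar's plan of computing accurate dual variables, extracting a planar graph, and using separators as Lipton and Tarjan did [12]. His argument relies on the fact that nearly collinear lattice points are exactly collinear. For real points no bound on the spread gives such a guarantee, and no accuracy fixed in advance suffices.

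We deal with this in two ways. First, we pass through about $\sqrt{n/\log\Phi}$ scales of accuracy and partition at a scale where few directions are ambiguous. This requires a scaling step which takes almost linear time. Second, if most points are extremely close to a line, we skip the intervening scales by solving a much smaller instance exactly.

## 2. Maximum assignment

We scale the input so that distances between distinct points of $A\cup B$ lie in $[1,\Phi]$. Points of $A$ are *red* and points of $B$ are *blue*. A point of both sets counts once in each colour.

Potentials $u:A\to\mathbb R$ and $v:B\to\mathbb R$ are *feasible* if every *slack*

$$s(a,b)=u(a)+v(b)-|a-b|$$

is nonnegative. A pair of slack zero is *tight*. The *gap* of an assignment $M$ is

$$\sum_{(a,b)\in M}s(a,b)=\sum_a u(a)+\sum_b v(b)-L(M). \tag{2.1}$$

For feasible potentials, gap zero certifies optimality. Also, if some assignment has gap at most $\eta$, then so has every optimal assignment.

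We use three known tools.

**(a) Searches.** The lower envelope of continuous bivariate functions of constant description complexity can be maintained under insertions, deletions and point queries in polylogarithmic amortized expected time per operation, provided that envelopes of subsets have linear complexity [10]. The functions $x\mapsto c-|x-p|$ satisfy this condition [15]. Degeneracies are handled by symbolic perturbation. Thus we can answer additively weighted farthest-neighbour queries dynamically.

Let $H$ be a union of complete red–blue graphs, each point lying in $O(1)$ of them. Suppose that the potentials are feasible on $H$, and that we have a partial assignment of tight pairs of $H$. Direct each pair of $H$ from red to blue, with its slack as its length, and add reverse arcs of length zero for the matched pairs. A *search* is a run of Dijkstra's algorithm on this digraph, from arbitrary initial labels.

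As in [1,10,21], a search takes expected time $n\log^{O(1)}n$. In each complete graph one maintains the best pair formed by a scanned red point and an unscanned blue point, and [7] reduces this to the dynamic queries above. If $H$ contains an assignment, the Hungarian method uses one search to enlarge the partial assignment by one pair, preserving tightness and feasibility on $H$.

**(b) Flows.** In a network with $m$ arcs and polynomially bounded integer data, an integral minimum cost flow can be found in time $m^{1+o(1)}$ [4,5]. So can optimal node potentials. They are shortest path distances in the residual network, which can be read from a second minimum cost flow sending one unit from a new source to every node.

**(c) Separators.** In an $m$-vertex planar graph with nonnegative vertex weights, we can find in linear time $O(\sqrt m)$ vertices whose removal leaves no component with more than two thirds of the weight [11].

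The following algorithm returns an assignment and feasible potentials with gap zero. Here $n_0$ is a sufficiently large absolute constant.

**Assignment Algorithm**

If $n\le\max(n_0,\log\Phi)$, solve the problem by $n$ searches. Otherwise put

$$k=\lfloor n/100\rfloor,\qquad T=\left\lceil\sqrt{n/\log\Phi}\,\right\rceil,\qquad \Lambda=128n\Phi^2 .$$

*Step A:* Draw $\lceil\log n\rceil$ independent random pairs of distinct red points. For the line through each pair, compute the least $w$ such that at most $k$ of the $2n$ points are further than $w$ from it. Keep the line $\ell$ with the smallest $w$. Find an assignment and feasible potentials with gap at most $100n\Phi w^2$ (Lemma 4.1). If $w=0$, stop.

*Step B:* Apply Lemma 3.3 repeatedly, to reduce the gap to at most $\eta=w^2\Lambda^{-2T-2}$.

*Step C:* Divide the pairs of the current assignment into a set $S$ of $O(\sqrt{n\log\Phi})$ pairs and a number of *groups*, so that $s(a,b)>\eta$ whenever $a$ and $b$ lie in different groups (Lemma 4.3). If some group has more than $n-k/2$ pairs, solve the whole problem by $n$ searches and stop.

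*Step D:* Solve each group recursively. Combine the solutions and restore the points of $S$ (Lemma 4.4).

## 3. Analysis of the scaling step

We show that the $n^2$ slacks are approximated, within a constant factor, by distances in a network of almost linear size. Iterating a constant-factor approximation of the residual problem is a familiar device for flow problems; see, for example, [18].

Fix feasible potentials. A *direction* is a unit vector. For $a\ne b$ let $\theta_{ab}=(a-b)/|a-b|$. For red $a$ and blue $b$ define

$$\sigma_a(\theta)=a\cdot\theta-u(a),\qquad \sigma_b(\theta)=-b\cdot\theta-v(b),$$

$$t(a,b,\theta)=-\sigma_a(\theta)-\sigma_b(\theta)=s(a,b)+\tfrac12|a-b|\,|\theta-\theta_{ab}|^2, \tag{3.1}$$

where the last term is zero if $a=b$. Thus $s(a,b)=\min_\theta t(a,b,\theta)$.

Call the restriction of an affine function to the unit circle a *wave*. Two distinct waves agree at most twice. Hence the envelopes $h_A=\max_a\sigma_a$ and $h_B=\max_b\sigma_b$ each have at most $2n$ breakpoints, and can be found in time $O(n\log n)$ [17].

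The breakpoints cut the circle into at most $4n$ arcs. On each arc, the two envelopes are attained by a single *envelope pair* $(a,b)$. If $a\neq b$, we call $\theta_{ab}$ a *marked* direction. We have

$$t(a,b,\cdot)=(h_A-\sigma_a)+(-h_A-h_B)+(h_B-\sigma_b), \tag{3.2}$$

and all three terms are nonnegative.

A nonconstant wave has exactly one local minimum, its *trough*. A wave is *tame* on a closed arc $I$ if it is nonnegative on $I$ and has no trough in the interior of $I$.

**Lemma 3.1.** *Let $\psi$ be tame on $I$.*

(i) *For every $c$, the set $\{\theta\in I:\psi(\theta)\le c\}$ is the union of an initial and a final piece of $I$, either of which may be empty.*

(ii) *If $\theta\in I$, and $e$ is an end of $I$ nearest to $\theta$ along $I$, then $\psi(e)\le4\psi(\theta)$.*

**Proof.** We may assume that $\psi$ is nonconstant. Write $\psi=\alpha-\rho\cos y$, where $\rho>0$ and $y$ is the angle from the trough. Then $I$ corresponds to a subinterval of $[0,2\pi]$, and (i) follows.

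Put $\alpha'=\min(\alpha,\rho)$ and $f=\alpha'-\rho\cos y$. Then $f\ge0$ on $I$, with $f>0$ in the interior, and $|\alpha'|\le\rho$. Since

$$2ff''-(f')^2=(\alpha')^2-\rho^2-f^2\le0,$$

the function $\sqrt f$ is concave on $I$. Hence $\sqrt{f(\theta)}\ge\frac12\sqrt{f(e)}$. As $\psi-f$ is a nonnegative constant, (ii) follows. □

**Lemma 3.2.** *Let $\Theta$ be a set of $O(n)$ directions, with $|\Theta|\ge3$. In time $O(n\log n)$ we can construct lists, of total length $O(n\log n)$, with the following properties.*

(i) *Each list consists of members of $\Theta$ in order along an arc $I$, and carries a wave $\lambda$ with $\lambda\le h_A$ on $\Theta$.*

(ii) *Each red point $a$ is attached to $O(\log n)$ lists, which together cover $\Theta$. For each of these lists, $\lambda-\sigma_a$ is tame on $I$.*

**Proof.** Compute the lower convex hull of the points $(\theta,h_A(\theta))\in\mathbb R^3$, for $\theta\in\Theta$. Projecting it and triangulating its faces gives a triangulation of the convex polygon with vertex set $\Theta$. Each triangle carries an affine function $\lambda$ which equals $h_A$ at its corners and is at most $h_A$ on $\Theta$.

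The triangles form a tree under adjacency. In the current polygon, choose a triangle whose removal leaves subpolygons each having at most half the triangles. Its corners cut the circle into three closed arcs. For each arc make a list of the vertices of the current polygon lying on it, carrying the triangle's function $\lambda$. Then recurse on the subpolygons. There are $O(\log n)$ levels, each of total size $O(n)$.

For a red point $a$, start with the whole polygon. The wave $\lambda-\sigma_a$ is nonnegative at the corners of the chosen triangle. It is therefore tame on each of the three arcs, except possibly one which has the trough in its interior. Attach $a$ to the lists of the other arcs, and continue in the subpolygon on the exceptional arc, if there is one. Every vertex not yet covered belongs to that subpolygon. □

**Lemma 3.3.** *Given feasible potentials and an assignment with gap at most $G>0$, we can find, in expected time $n^{1+o(1)}$, feasible potentials and an assignment with gap at most $31G/32$.*

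**Proof.** Using farthest-neighbour queries, lower each $u(a)$, and then each $v(b)$, as far as feasibility allows. The gap does not increase, and every point now lies in a tight pair. By (3.1) and (3.2), we know for each point a direction at which its wave touches the envelope of its colour.

Let $\Theta$ consist of these directions, the breakpoints, the marked directions and any three further directions. We claim that, on an arc $I$ between consecutive members of $\Theta$, all three terms of (3.2) are tame waves. For the middle term, the trough is a marked direction. The first term equals $\sigma_{a'}-\sigma_a$ for some $a'$. This wave is nonnegative on $I$ and nonpositive at the touching direction of $a$, so it cannot have its unique minimum inside $I$. The third term is similar.

Lemma 3.1(ii) now gives, for every pair,

$$s(a,b)\le\min_{\theta\in\Theta}t(a,b,\theta)\le4s(a,b). \tag{3.3}$$

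Put $\delta=G/(20n)$. We build an acyclic network with a node for each point. For each $\theta\in\Theta$ it has an arc $\theta^A\to\theta^B$ of cost $-h_A(\theta)-h_B(\theta)$.

For each list of Lemma 3.2, make two directed chains of zero cost, one running through a copy of the list in each order. From each chain node representing $\theta$, add an exit arc to $\theta^A$ of cost $h_A(\theta)-\lambda(\theta)$.

Let $a$ be attached to this list, and let $c=2^i\delta$, where $0\le i\le\lceil\log(20n)\rceil$. By Lemma 3.1(i), the members with $\lambda-\sigma_a\le c$ form a prefix and a suffix. We find these by binary search on the two monotone parts of the wave. Add arcs of cost $c$ from $a$ to the last member of the prefix in the backward chain, and to the first member of the suffix in the forward chain, whenever these members exist.

Every path from $a$ to $\theta^A$ costs at least $h_A(\theta)-\sigma_a(\theta)$. If this quantity is at most $G$, some path costs at most twice as much, plus $\delta$.

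Make the same construction for the blue points and the nodes $\theta^B$, with all arcs reversed. Add one more node, with an arc of cost $G$ from each red point and an arc of cost zero to each blue point. Delete all arcs costing more than $G$, which changes no red–blue distance. Round the remaining costs up to multiples of $\delta$, by binary search. At most three arcs on any path need rounding.

The network has $O(n\log^2n)$ arcs and is built in time $O(n\log^3n)$. Its distances $D$ satisfy

$$\min(s(a,b),G)\le D(a,b)\le8s(a,b)+5\delta. \tag{3.4}$$

The upper bound follows from (3.3) if $4s(a,b)\le G$, and from the path through the extra node otherwise.

Give each red point unit supply and each blue point unit demand, and apply tool (b) with costs in units of $\delta$ and capacities $n+1$. Let $F$ be the optimal cost in the original units. Decomposing the flow gives an assignment $M'$ with $\sum_{M'}D(a,b)=F$. This takes almost linear time, by passing tokens through the nodes in topological order, in balanced trees which support splitting and joining. The node potentials give numbers $p(a),q(b)$ with

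$$p(a)+q(b)\le D(a,b),\qquad \sum_ap(a)+\sum_bq(b)=F.$$

If $F\le G/2$, then (3.4) shows that $M'$ has gap at most $G/2$.

Otherwise keep the old assignment, subtract $(p(a)-5\delta)/8$ from $u(a)$, and subtract $q(b)/8$ from $v(b)$. By (3.4) the potentials remain feasible. The gap falls by $(F-5n\delta)/8\ge G/32$. □

Step B makes $O(T\log\Lambda)=O(\sqrt{n\log\Phi}\,\log n)$ applications of Lemma 3.3. Its expected time is therefore within (1.2), however small $w$ may be.

## 4. Analysis of the partitioning algorithm

We begin with Step A. It is essential that the initial gap be proportional to $w^2$, since reducing it from $w$ to $w^2$ could take arbitrarily many scaling steps.

**Lemma 4.1.** *Given $\ell$ and $w$, we can find feasible potentials and an assignment with gap at most $100n\Phi w^2$. This takes time $O(n\log n)$ and at most one recursive call, on at most $3k+3$ points of each colour.*

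**Proof.** If $w>1/10$, take $u=\Phi$, $v=0$ and any assignment.

Otherwise regard $\ell$ as horizontal, and call a point *flat* if it lies within $w$ of $\ell$. Flat points at different locations have abscissae differing by more than $0.9$. Hence the distance between two flat points exceeds their horizontal distance by at most $3w^2$.

Choose a vertical line $V$, through no flat point, such that the numbers of flat points on its two sides differ by at most 2. Let $r^+,b^+$ count the flat red and blue points on its right, and $r^-,b^-$ those on its left. The sum of $r^+-b^-$ and $r^--b^+$ has modulus at most $k$, and their difference has modulus at most 2. Thus

$$|r^+-b^-|+|r^--b^+|\le k+2. \tag{4.1}$$

Let $m^+=\max(0,\min(r^+,b^-)-k-1)$. Remove the $m^+$ rightmost flat red points and the $m^+$ leftmost flat blue points, and match them to one another arbitrarily. Do the same with left and right interchanged. By (4.1), at most $4(k+1)+(k+2)+k=6k+6$ points remain, equally divided between the colours. Solve this instance recursively.

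Suppose that $m^+>0$. At least $k+1$ flat red points remain on the right of $V$, so one of them is matched to a flat point. Likewise some flat blue point on the left is matched to a flat point. If neither of these pairs crossed $V$, exchanging their blue points would increase the length by at least $1.8-6w^2>0$. So there is a tight flat pair $(a_0,b_0)$ with $a_0$ on the right and $b_0$ on the left.

For the $m^+$ removed points of each colour, put

$$u(a)=u(a_0)+|a-a_0|,\qquad v(b)=v(b_0)+|b-b_0|.$$

Treat the other removed points symmetrically. By the triangle inequality the potentials are feasible on all of $A\times B$.

For a removed pair $(a,b)$, the points $b,b_0,a_0,a$ occur in this order along $\ell$. Hence its slack is

$$|a-a_0|+|a_0-b_0|+|b_0-b|-|a-b|\le9w^2 .$$

The total gap is at most $9nw^2$. □

We turn to Step C. The sparseness of exactly tight pairs is familiar from work on tangencies among pairwise intersecting circles [2]. We need a statement which tolerates small errors.

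Observe first that if $t(a,b,\theta)\le\tau$, then $|a-b|-(a-b)\cdot\theta\le\tau$. So the component of $a-b$ perpendicular to $\theta$ satisfies

$$|(a-b)^\perp|\le\sqrt{2\Phi\tau}. \tag{4.2}$$

Fix $\tau>0$. A red point $a$ is *active* at $\theta$ if $t(a,b,\theta)\le\tau$ for some blue $b$. The *red leader* at $\theta$ is the red point maximizing $(1-2\tau)a\cdot\theta-u(a)$, with ties broken by a fixed order. Active blue points are defined in the same way, and the *blue leader* maximizes $-(1-2\tau)b\cdot\theta-v(b)$.

**Lemma 4.2.** *If a point is active at both $\theta$ and $\phi$, where $|\theta-\phi|\ge32\Phi\sqrt\tau$, then it is the leader of its colour at both.*

**Proof.** By symmetry it suffices to consider a red point $a$ and the direction $\theta$. Suppose that the leader there is $a'\ne a$. Write $a'-a=\mu\theta+z$ with $z\perp\theta$, and put $\gamma=\sigma_{a'}(\theta)-\sigma_a(\theta)$. Choose $b$ with $t(a,b,\theta)\le\tau$.

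Since $t(a',b,\theta)\ge0$, we have $\gamma\le\tau$. Since $a'$ is the leader, $\gamma\ge2\tau\mu$. Therefore

$$\mu\le\tfrac12,\qquad\gamma\ge-2\tau\Phi,\qquad t(a',b,\theta)\le3\tau\Phi .$$

Applying (4.2) to $(a,b)$ and to $(a',b)$ gives $|z|\le\zeta$, where $\zeta=4\Phi\sqrt\tau$.

Put $x=|\theta-\phi|$. Then $8\zeta\le x\le2$, so $|z|\le\frac14$. As $|a'-a|\ge1$ and $\mu\le\frac12$, it follows that $\mu<-\frac12$. Hence

$$\sigma_{a'}(\phi)-\sigma_a(\phi)=\gamma-\tfrac12\mu x^2+z\cdot(\phi-\theta)\ge-2\tau\Phi+\tfrac14x^2-\zeta x\ge-2\tau\Phi+8\zeta^2>\tau .$$

Since $a$ is active at $\phi$, this makes $t(a',b',\phi)$ negative for some blue $b'$, contradicting feasibility. □

**Lemma 4.3.** *The partition in Step C can be found in time $O(n\log n)$. Moreover, each group either has at most $2n/3$ pairs or lies in a strip of width less than $w/\Phi$.*

**Proof.** Let $M$ be the assignment from Step B. Put $\beta_j=w\Lambda^{-j-1}$ for $0\le j\le T$, so that $\eta=\beta_T^2$. Since $w\le\Phi$, we have $4n\beta_0<1$. Call a pair *close* if its slack is at most $\eta$. Every pair of $M$ is close.

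At most one $x\in A\cap B$ has $u(x)+v(x)\le\eta$, since two such points $x,y$ would give $2\le2|x-y|\le2\eta$. If there is one, put the pairs of $M$ containing it into $S$, and ignore their points for the rest of this proof. Every close pair now has distinct ends.

Compute the envelopes and the marked directions, of which there are at most $4n$. If $(a,b)$ is close and $(a',b')$ is an envelope pair at $\theta_{ab}$, then $t(a',b',\theta_{ab})\le\eta$. So $(a',b')$ is close, and by (3.1), $\theta_{ab}$ lies within $\sqrt{2\eta}$ of a marked direction. We say that a close pair *belongs* to a nearest marked direction, with ties broken arbitrarily.

Consider the arcs between consecutive marked directions. The *size* of such an arc is the length of its chord if it is less than a semicircle, and 2 otherwise. Choose $j\in\{1,\dots,T\}$ such that at most $4n/T$ arcs have size in $(\beta_j,\beta_{j-1}]$.

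Cutting the circle at arcs of size greater than $\beta_j$ divides the marked directions into *windows*. Cutting only at arcs of size greater than $\beta_{j-1}$ divides them into *blocks*. A block is *simple* if it consists of one window. The other blocks contain at most $8n/T$ windows altogether.

Choose a direction $\theta_W$ in each window $W$, and put $\tau=16n^2\Phi\beta_j^2$. A close pair belonging to $W$ has $|\theta_{ab}-\theta_W|\le5n\beta_j$. By (3.1), both its points are active at $\theta_W$. The two leaders at $\theta_W$ will be called the leaders of $W$. All leaders can be found by computing two more envelopes.

Directions in different blocks are more than $\beta_{j-1}\ge32\Phi\sqrt\tau$ apart. Lemma 4.2 therefore gives

> $(*)$ If a point lies in close pairs belonging to two windows in different blocks, then it is a leader of both windows.

Form a graph $\Gamma$ by joining each simple block to its red leader and its blue leader. This graph is planar. To see this, place each block at its direction $\theta_W$ on the unit circle, and extend the rule defining the red leader to the whole disc. The regions of the different red points are disjoint and convex, so the red vertices and their edges can be drawn in the disc without crossings. Draw the blue vertices in a second disc, and glue the two discs along the circle.

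Weight each block by the number of pairs of $M$ belonging to it, and give the leaders weight zero. Let $Z$ be a separator of $\Gamma$ from tool (c). Add to $S$ every pair of $M$ which contains

- a leader lying in $Z$,
- a leader of a block lying in $Z$, or
- a leader of a window in a block which is not simple.

Then $|S|=O(\sqrt n+n/T)=O(\sqrt{n\log\Phi})$.

Divide the blocks into classes. The blocks in each component of $\Gamma-Z$ form one class, and every other block forms a class by itself. A group consists of the pairs of $M\setminus S$ belonging to the blocks of one class.

Let $(a,b)$ be close, with neither point in a pair of $S$. Suppose that $(a,b)$ and the pair of $M$ containing $a$ belong to different blocks. By $(*)$, $a$ leads a window in each. By the definition of $S$, both blocks are simple, and neither they nor $a$ lie in $Z$. So the two blocks are in the same class. The same applies to $b$, and hence $a$ and $b$ lie in the same group.

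Finally, a group with more than $2n/3$ pairs comes from a single block. Let $\theta$ be a direction in that block. Every pair of the group has $|\theta_{ab}-\theta|\le5n\beta_0$, so $t(a,b,\theta)\le16n^2\Phi\beta_0^2$. For two pairs of the group,

$$t(a,b',\theta)+t(a',b,\theta)=t(a,b,\theta)+t(a',b',\theta).$$

Thus $t(a,b',\theta)\le32n^2\Phi\beta_0^2$ for every red $a$ and blue $b'$ in the group. By (4.2), $|(a-b')^\perp|\le8n\Phi\beta_0$. So the group lies in a strip of width at most $16n\Phi\beta_0=w/(8\Phi)$. □

**Lemma 4.4.** *Given solutions of gap zero for the groups, $|S|+1$ searches suffice to find an assignment and potentials of gap zero which are feasible on all of $A\times B$.*

**Proof.** Let $H$ contain all red–blue pairs within a group, and all red–blue pairs which include a point from a pair of $S$. Then $H$ has the form required by tool (a). It contains every pair of slack at most $\eta$, and hence every optimal assignment.

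Start from the solutions for the groups, and give the remaining points potentials large enough for feasibility on $H$. After $|S|$ searches we have an assignment $M^*$ which is tight for potentials $u^*,v^*$ feasible on $H$. Thus $M^*$ is optimal in $H$, and so optimal overall.

It remains to obtain feasibility outside $H$. Let $u,v,s$ be as at the end of Step B. Give each pair of $H$ an arc $a\to b$ of length $s(a,b)$, and each pair of $M^*$ a reverse arc of length $-s(a,b)$. Let $d(x)$ be the least length of a path ending at $x$, the empty path being allowed.

Reweighting by $u^*-u$ and $v^*-v$ turns this digraph into the search digraph for $u^*,v^*$. So it has no negative cycle, and one search computes $d$. Since the slacks of $M^*$ sum to at most $\eta$, we have $-\eta\le d\le0$.

The potentials $u(a)+d(a)$ and $v(b)-d(b)$ have slacks $s(a,b)+d(a)-d(b)$. These are nonnegative on $H$ and zero on $M^*$, by the shortest path inequalities. They are positive outside $H$, where $s(a,b)>\eta$. □

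The algorithm is therefore correct whatever random choices it makes. We now bound its running time.

Let $\omega$ be the least width of a closed strip missing at most $k$ of the points, and fix such a strip. A random red pair lies in it with probability at least $1-2k/n\ge\frac12$. So, with probability at least $1-1/n$, one of the pairs in Step A lies in it.

Any input point of the strip forms with this pair a triangle of area at most $\omega\Phi/2$, on a base of length at least 1. It follows that $w\le\omega\Phi$. By Lemma 4.3, no group then has more than $n-k/2$ pairs. Hence the $n$ searches in Step C are needed with probability at most $1/n$, and contribute only $n\log^{O(1)}n$ to the expected time.

Apart from recursive calls, the expected work is thus at most

$$f(n)=n^{3/2}g(n)\sqrt{\log\Phi},$$

where $g(n)=n^{o(1)}$ may be taken nondecreasing. This also covers the base case.

When Step D is reached, the group sizes sum to at most $n$ and none exceeds $n-k/2$. By convexity, the sizes $n_i$ of all the recursive calls, including that in Step A, satisfy

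$$\sum_in_i^{3/2}\le(3k+3)^{3/2}+(n-k/2)^{3/2}+(k/2)^{3/2}\le0.999\,n^{3/2} \tag{4.3}$$

for $n>n_0$. The last inequality holds because $0.03^{3/2}+0.995^{3/2}+0.005^{3/2}<0.9981$. By induction, the total expected time is at most $1000f(n)$. We have proved

**Theorem 4.5.** *Let $A,B$ be $n$-point sets in the plane whose union has spread at most $\Phi\ge2$. A maximum assignment, with potentials certifying its optimality, can be found on the real RAM in expected time $n^{3/2+o(1)}\sqrt{\log\Phi}$.*

## 5. Maximum matching

That nothing is lost in passing from assignments to matchings is the result of Tamir and Mitchell [20]. We give a short proof, in a form which makes the conversion fast. Subscripts below are cyclic.

**Lemma 5.1.** *Let $x_1,\dots,x_p$ and $y_1,\dots,y_q$ be closed polygons in the plane, with $p$ and $q$ odd. For some $i,j$, the points $x_i,x_{i+1}$ can be paired with $y_j,y_{j+1}$, in one of the two possible ways, with total length at least $|x_i-x_{i+1}|+|y_j-y_{j+1}|$.*

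**Proof.** If $p=1$ or $q=1$, this is the triangle inequality. Otherwise we may assume general position, by continuity.

Let $\chi=\pm1$ denote the orientation of a triple. The points $x_i,x_{i+1},y_j,y_{j+1}$ are in convex position exactly when

$$\chi(x_i,x_{i+1},y_j)\,\chi(x_i,x_{i+1},y_{j+1})\,\chi(x_i,y_j,y_{j+1})\,\chi(x_{i+1},y_j,y_{j+1})=1 .$$

In the product of these expressions over all $i,j$, every factor occurs twice. Since $pq$ is odd, an odd number of the quadruples are therefore in convex position.

Two closed polygons cross an even number of times. So in some convex quadruple, $x_ix_{i+1}$ and $y_jy_{j+1}$ are opposite sides. Its diagonals give the required pairing. □

Apply Theorem 4.5 with $A=B=X$, and put $r=(u+v)/2$. Then

$$r(x)+r(y)\ge|x-y|\quad\text{for all }x,y\in X, \tag{5.1}$$

so no matching is longer than $\sum_xr(x)$. The optimal assignment is a permutation of $X$ of length $2\sum_xr(x)$. Hence equality holds in (5.1) on every edge of every cycle of this permutation, including its fixed points.

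From each even cycle take alternate edges. The odd cycles are even in number, and we pair them arbitrarily. For two paired cycles, Lemma 5.1 and (5.1) show that equality holds on some edge between them. We find such an edge by querying the points of one cycle for their weighted farthest neighbours in the other. Take this edge, together with alternate edges of the two paths left when its ends are deleted.

This takes expected time $n\log^{O(1)}n$ in all, and gives a matching of length $\sum_xr(x)$. We conclude with

**Theorem 5.2.** *Let $X$ consist of an even number $n$ of distinct points in the plane, with spread at most $\Phi\ge2$. A maximum matching $M$, with numbers $r(x)$ satisfying (5.1) and summing to $L(M)$, can be found on the real RAM in expected time $n^{3/2+o(1)}\sqrt{\log\Phi}$.*

## 6. Conclusions and comments

We have shown that partitioning can solve the planar maximum matching problem exactly, with no probabilistic assumption on the points. The expected time on the real RAM is strongly subquadratic for spreads up to $2^{n^{1-\varepsilon}}$. For polynomial spread the exponent is $3/2$, as in the algorithm of [12] for planar graphs with real weights, although our graph is complete.

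In [6], central symmetry supplies both the partition and the certificate, which is the distance from the centre. Without symmetry, approximate potentials take over this role, and it is the circle of directions which is partitioned. This uses the fact that we are maximizing: a distance is itself a maximum of linear functions, so the choice of a partner can be routed through the choice of a direction.

We have not removed the dependence on $\Phi$. Lemma 4.2 needs a lower bound on distances, since many nearly coincident points can all be active in several distant directions. Our bound also counts real operations rather than bit operations, and it says nothing about the maximum tour problem.

## References

[1] P.K. Agarwal, A. Efrat and M. Sharir, "Vertical decomposition of shallow levels in 3-dimensional arrangements and its applications", *SIAM J. Computing* **29**, 912–953 (1999).

[2] N. Alon, H. Last, R. Pinchasi and M. Sharir, "On the complexity of arrangements of circles in the plane", *Discrete Comput. Geom.* **26**, 465–492 (2001).

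[3] P. Baumann, O. Goldschmidt and D.S. Hochbaum, "Solving large-scale maximum weight non-bipartite matching in Euclidean space", arXiv:2611.37997 (2026).

[4] J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, "A deterministic almost-linear time algorithm for minimum-cost flow", *Proc. 64th FOCS* (2023).

[5] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time", *Proc. 63rd FOCS* (2022).

[6] M.E. Dyer, A.M. Frieze and C.J.H. McDiarmid, "Partitioning heuristics for two geometric maximization problems", *Oper. Res. Letters* **3**, 267–270 (1984).

[7] D. Eppstein, "Dynamic Euclidean minimum spanning trees and extrema of binary functions", *Discrete Comput. Geom.* **13**, 111–122 (1995).

[8] S.P. Fekete, H. Meijer, A. Rohe and W. Tietze, "Solving a 'hard' problem to approximate an 'easy' one: heuristics for maximum matchings and maximum traveling salesman problems", *ACM J. Exp. Algorithmics* **7** (2002).

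[9] A.G. Gattani, S. Raghvendra and P. Shirzadian, "A robust exact algorithm for the Euclidean bipartite matching problem", *Advances in Neural Information Processing Systems* **36** (2023).

[10] H. Kaplan, W. Mulzer, L. Roditty, P. Seiferth and M. Sharir, "Dynamic planar Voronoi diagrams for general distance functions and their algorithmic applications", *Discrete Comput. Geom.* **64**, 838–904 (2020).

[11] R.J. Lipton and R.E. Tarjan, "A separator theorem for planar graphs", *SIAM J. Appl. Math.* **36**, 177–189 (1979).

[12] R.J. Lipton and R.E. Tarjan, "Applications of a planar separator theorem", *SIAM J. Computing* **9**, 615–627 (1980).

[13] O. Marcotte and S. Suri, "Fast matching algorithms for points on a polygon", *SIAM J. Computing* **20**, 405–422 (1991).

[14] S. Park and E. Oh, "Exact subquadratic algorithm for many-to-many matching on planar point sets with integer coordinates", arXiv:2604.16921 (2026).

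[15] D. Rappaport, "Computing the furthest site Voronoi diagram for a set of discs", *Proc. 1st WADS* (1989) 57–66.

[16] R. Sharathkumar, "A sub-quadratic algorithm for bipartite matching of planar points with bounded integer coordinates", *Proc. 29th Symposium on Computational Geometry* (2013) 9–16.

[17] M. Sharir and P.K. Agarwal, *Davenport–Schinzel Sequences and Their Geometric Applications*, Cambridge University Press (1995).

[18] J. Sherman, "Generalized preconditioning and undirected minimum-cost flow", *Proc. 28th SODA* (2017) 772–780.

[19] R. Staněk and R. Arustamyan, "A new $O(n\log n)$ approach for the Euclidean maximum weight matching problem", arXiv:2609.07501 (2026).

[20] A. Tamir and J.S.B. Mitchell, "A maximum $b$-matching problem arising from median location models with application to the roommates problem", *Math. Programming* **80**, 171–194 (1998).

[21] P.M. Vaidya, "Geometry helps in matching", *SIAM J. Computing* **18**, 1201–1225 (1989).
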